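# A Short Finite-Sample Proof of the Error Bound for Measuring Fairness with Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system observes preferences only on the items it shows, which complicates the measurement of fairness. Dong, Jin, Hu and Liu estimate Ranking-based Equal Opportunity (REO) metrics with the help of random traffic. Their main theorem states that, for $K$ groups, $O(K^2\epsilon^{-2}\log(K/\delta))$ samples give error at most $\epsilon$ with probability at least $1-\delta$. Its proof uses a normal approximation for ratios, the delta method twice, and estimates for a covariance matrix. We prove the theorem from first principles in under a page, with explicit constants. The proof follows multiplicative errors, which pass directly through ratios and averages, and ends with the triangle inequality. It also saves a factor of $K$ in the sample size for the fairness penalty.

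## 1 Introduction

Recommendation systems decide whose content gets seen, so it matters whether they treat groups of creators alike. Ranking-based Equal Opportunity [14] adapts equal opportunity [8] to this setting. It compares, across groups, the probability that an item is recommended to a user who would like it. Ordinary logs do not determine these probabilities, because unrecommended items carry no labels.

Dong, Jin, Hu and Liu [6] supplement the logs with uniformly random recommendations. They estimate each group's utility by a ratio of two empirical frequencies. Their main result bounds the resulting errors in the REO metrics (Theorem 3.4 of [6], stated formally as Theorem D.2).

Their proof, the only earlier one we know, finds the limiting distribution of each estimator and then bounds its variance. This requires a Jacobian, bounds on covariance entries, and a comparison of matrix norms. It also applies Gaussian tail bounds at finite sample sizes without bounding the approximation error.

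None of these distributions is needed. If each frequency is correct within a factor $e^t$, then each ratio is correct within $e^{2t}$. So is the mean of the ratios, and hence each normalized utility is correct within $e^{4t}$. The fairness penalty is a distance from the vector of normalized utilities to a fixed vector, so the triangle inequality controls its error.

The ingredients are standard in **concentration inequalities** [3] and in the **perturbation of normalized weights** [4, 12]. Appendix A gives the attributions.

This paper makes three contributions. First, it gives an elementary, non-asymptotic proof of the main theorem of [6], for the same estimators and under the same hypothesis. Appendix C contains the entire proof and uses no result of [6]. Second, the proof yields more: the penalty alone needs only $O(K\epsilon^{-2}\log(K/\delta))$ samples, and the two traffics may be dependent. Third, a separate lower bound shows that the short argument loses at most a factor of order $\log K$ in the worst case.

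## 2 Ranking-based Equal Opportunity

A system is described by the joint distribution of three variables attached to a random user-item pair. They are the **recommendation decision** $R\in\{0,1\}$, the **preference label** $Y\in\{0,1\}$, and the **sensitive attribute** $S\in\{s_1,\dots,s_K\}$. We assume $K\ge2$ and $\mathbb P(R=1)>0$.

Following [6, 14], group $k$ has utility
$$U_k:=\mathbb P(R=1\mid Y=1,\,S=s_k).$$
The relative group utilities and the fairness penalty are
$$\Delta U_k:=\frac{U_k}{\operatorname{mean}(U)}-1,\qquad \Delta_{\rm REO}:=\frac{\operatorname{std}(U)}{\operatorname{mean}(U)}. \tag{1}$$
As in the proofs of [6], the standard deviation uses the divisor $K$. Remark C.3 covers the divisor $K-1$.

## 3 Estimation of REO Related Metrics

### 3.1 Traffic Data and Estimators

Let
$$p_k:=\mathbb P(Y=1,S=s_k),\qquad q_k:=\mathbb P(Y=1,S=s_k\mid R=1),\qquad r_k:=q_k/p_k .$$
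Bayes' rule gives $U_k=r_k\,\mathbb P(R=1)$. A common factor cancels in (1), so both metrics can be computed from $r$ in place of $U$.

The *random traffic* $\mathcal D_{rand}$ consists of independent draws from $\mathbb P$. The *default traffic* $\mathcal D_{rec}$ consists of independent draws from $\mathbb P(\,\cdot\mid R=1)$. This is the sampling model used in the proofs of [6]. We do not require the two traffics to be independent of each other.

Let $\hat P_k$ and $\hat Q_k$ be the fractions of rows with $Y=1$ and $S=s_k$ in $\mathcal D_{rand}$ and $\mathcal D_{rec}$, respectively. The estimators of [6] are
$$\hat U_k:=\frac{\hat Q_k}{\hat P_k},\qquad \widehat{\Delta U_k}:=\frac{\hat U_k}{\operatorname{mean}(\hat U)}-1,\qquad \widehat{\Delta_{\rm REO}}:=\frac{\operatorname{std}(\hat U)}{\operatorname{mean}(\hat U)} .$$

### 3.2 The Error Bound

**Theorem 3.1** (informal; Theorems 3.4 and D.2 of [6]). *If $p_k,q_k=\Omega(1)$ for every $k$, then $O(K^2\epsilon^{-2}\log(K/\delta))$ rows of each traffic suffice to have, with probability at least $1-\delta$,*
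$$\max_k\big|\widehat{\Delta U_k}-\Delta U_k\big|\le\epsilon\qquad\text{and}\qquad\big|\widehat{\Delta_{\rm REO}}-\Delta_{\rm REO}\big|\le\epsilon .$$

The formal version is Theorem C.2. We write the hypothesis as $p_k,q_k\ge c$ and show that $100K^2c^{-1}\epsilon^{-2}\log(4K/\delta)$ rows suffice. Since $c\le1/K$, it is useful to keep $c$ visible. The same factor $1/c$ is implicit in Remark E.5 of [6].

The two proofs share their first step and then separate.

| Quantity | Argument in [6] | Argument here |
|---|---|---|
| $\hat P_k,\hat Q_k$ | Chernoff bound; central limit theorem | Chernoff bound |
| $\hat U_k$ | Normal approximation of a ratio | Divide two inequalities |
| $\widehat{\Delta U_k}$ | Jacobian; delta method; variance bounds | Average and divide again |
| $\widehat{\Delta_{\rm REO}}$ | Covariance bounds; Frobenius and spectral norms; second delta method | Triangle inequality |

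The last step is also valid for a perfectly fair system. There the penalty is not differentiable, so the usual delta method does not apply.

## 4 Conclusion

The REO error bound follows from one binomial tail estimate and the triangle inequality. The argument holds at finite sample sizes and improves the bound for the fairness penalty. It does not address the non-identifiability theorem of [6] or the limiting distributions behind that paper's significance tests, which are separate from the error bound.

## References

[1] A. Beutel et al. Fairness in recommendation ranking through pairwise comparisons. arXiv:1903.00780, 2019.

[2] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

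[4] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

[5] E. Díaz-Francés and F. J. Rubio. On the existence of a normal approximation to the distribution of the ratio of two independent normal random variables. *Statistical Papers* 54, 2013.

[6] Y. Dong, K. Jin, X. Hu and Y. Liu. Measuring fairness in large-scale recommendation systems with missing labels. arXiv:2406.05247, 2024.

[7] J. L. Doob. The limiting distributions of certain statistics. *Ann. Math. Statist.* 6, 1935.

[8] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] M. Li, K. Han and Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

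[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[13] W. Si, S. Park, I. Lee, E. Dobriban and O. Bastani. PAC prediction sets under label shift. *ICLR*, 2024.

[14] Z. Zhu, J. Wang and J. Caverlee. Measuring and mitigating item under-recommendation bias in personalized ranking systems. *SIGIR*, 2020.

## Appendix A: Related Works

**Fairness Measurement with Random Traffic.** REO is due to Zhu, Wang and Caverlee [14]. Beutel et al. [1] used randomized experiments to measure a pairwise notion of fairness. The closest work is [6], from which we take the model, the estimators and the theorem. That paper already applies a Chernoff bound to $\hat P_k$ and $\hat Q_k$ (its Theorem E.1), but then proceeds through normal approximations [5, 7]. Our observation is that this first estimate is all the probability the theorem needs.

**Perturbation of Normalized Weights.** If positive weights change by a factor of at most $e^a$, their normalized values change by a factor of at most $e^{2a}$. We borrow this step from the privacy proof for the exponential mechanism of McSherry and Talwar [12]. It also belongs to the theory of Hilbert's projective metric; see Cohen and Fausti [4].

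**Finite-Sample Inference under Label Shift.** Importance weights under label shift are also ratios of two probability vectors. Si et al. [13] and Li, Han and Ma [11] bound them by taking simultaneous binomial confidence intervals and then reasoning deterministically. Our proof has the same outline.

## Appendix B: Notation Table

| Notation | Meaning |
|---|---|
| $c$ | A positive lower bound on all $p_k$ and $q_k$ |
| $w_k$ | $r_k/\operatorname{mean}(r)$, which equals $1+\Delta U_k$ |
| $\hat w_k$ | $\hat U_k/\operatorname{mean}(\hat U)$, which equals $1+\widehat{\Delta U_k}$ |
| $\lVert x\rVert$ | The normalized Euclidean norm $(K^{-1}\sum_k x_k^2)^{1/2}$ |
| $\mathbf 1$ | The vector $(1,\dots,1)$ |
| $\log$ | The natural logarithm |

## Appendix C: Deferred Proofs

We start with a form of the Chernoff bound [3] and include its standard proof.

**Lemma C.1.** *If $X$ is binomial with mean $\mu>0$, and $0<t\le1/3$, then $e^{-t}\le X/\mu\le e^t$ with probability at least $1-2e^{-\mu t^2/3}$.*

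*Proof.* Let $X\sim\operatorname{Bin}(n,p)$ and $s=\pm t$. Then $\mathbb E e^{sX}=(1+p(e^s-1))^n\le e^{\mu(e^s-1)}$. By Markov's inequality,
$$\mathbb P(sX\ge se^s\mu)\le e^{-\mu(se^s-e^s+1)}=\exp\Big(-\mu\int_0^s xe^x\,dx\Big)\le e^{-\mu t^2/3}.$$
The last step uses $e^x\ge1+x\ge2/3$ for $|x|\le t$. The choices $s=t$ and $s=-t$ bound the events $X\ge e^t\mu$ and $X\le e^{-t}\mu$, respectively. ∎

**Theorem C.2** (formal version of Theorem 3.1). *Suppose $p_k,q_k\ge c>0$ for every $k$. Let $0<\eta\le1$ and $0<\delta<1$, and suppose*
$$|\mathcal D_{rand}|,\ |\mathcal D_{rec}|\ \ge\ \frac{100}{c\,\eta^2}\log\frac{4K}{\delta}. \tag{2}$$
*With probability at least $1-\delta$, all the estimators are well defined and*
$$\big|\widehat{\Delta U_k}-\Delta U_k\big|\le\eta\,(1+\Delta U_k)\le\eta K\quad\text{for every }k, \tag{3}$$
$$\big|\widehat{\Delta_{\rm REO}}-\Delta_{\rm REO}\big|\le\eta\sqrt{1+\Delta_{\rm REO}^2}\le\eta\sqrt K. \tag{4}$$
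*In particular, with $\eta=\epsilon/K$, traffic sizes of at least $100K^2c^{-1}\epsilon^{-2}\log(4K/\delta)$ make these errors at most $\epsilon$ and $\epsilon/\sqrt K$, respectively.*

This covers every $0<\epsilon\le K$. Larger values are of no interest, since the errors never exceed $K$ when the estimators are defined.

*Proof.* Put $t=\frac14\log(1+\eta)$. Then $t<1/3$, and concavity gives $t\ge\frac14\eta\log2$. Hence $t^2/3\ge\eta^2(\log 2)^2/48\ge\eta^2/100$.

By (2), each of the $2K$ binomial counts behind the $\hat P_k$ and $\hat Q_k$ has mean at least $100\eta^{-2}\log(4K/\delta)$. Lemma C.1 and a union bound show that, with probability at least $1-\delta$,
$$\hat P_k/p_k,\ \ \hat Q_k/q_k\ \in\ [e^{-t},e^{t}]\qquad\text{for every }k.$$
On this event all the frequencies are positive, so the estimators are defined.

Dividing gives $e^{-2t}r_k\le\hat U_k\le e^{2t}r_k$. Averaging over $k$ gives the same relation between $\operatorname{mean}(\hat U)$ and $\operatorname{mean}(r)$. Set $w_k=r_k/\operatorname{mean}(r)$ and $\hat w_k=\hat U_k/\operatorname{mean}(\hat U)$. Dividing again,
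$$\frac1{1+\eta}=e^{-4t}\le\frac{\hat w_k}{w_k}\le e^{4t}=1+\eta. \tag{5}$$
Thus $|\hat w_k-w_k|\le\eta w_k$. The numbers $w_k=1+\Delta U_k$ are positive and sum to $K$, so this is (3).

By definition, $\Delta_{\rm REO}=\lVert w-\mathbf 1\rVert$ and $\widehat{\Delta_{\rm REO}}=\lVert\hat w-\mathbf 1\rVert$. The triangle inequality gives
$$\big|\widehat{\Delta_{\rm REO}}-\Delta_{\rm REO}\big|\le\lVert\hat w-w\rVert\le\eta\lVert w\rVert.$$
Since $w$ is positive with mean $1$, we have $1+\Delta_{\rm REO}^2=\lVert w\rVert^2\le\max_k w_k\le K$. This proves (4). ∎

**Remark C.3.** With the divisor $K-1$ in the standard deviation, the penalty and its estimator are both multiplied by $\sqrt{K/(K-1)}$. For $\eta=\epsilon/K$, the error is then at most $\epsilon/\sqrt{K-1}\le\epsilon$.

**Remark C.4.** The theorem also holds for uniform sampling without replacement. By [9, Theorem 4], the expectation of a continuous convex function of the sample sum is no larger without replacement than with it. So the bound on $\mathbb E e^{sX}$ in Lemma C.1 remains valid.

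## Appendix D: Further Discussions

Nothing in this appendix is needed for the proof of the main theorem.

### D.1 Fairness Monitoring

**Within a Strategy.** For $\epsilon\le\sqrt K$, take $\eta=\epsilon/\sqrt K$ in (4). Then $100Kc^{-1}\epsilon^{-2}\log(4K/\delta)$ rows suffice to estimate the penalty within $\epsilon$.

Moreover, (5) is symmetric in $w$ and $\hat w$. Under (2), the intervals
$$\widehat{\Delta U_k}\pm\eta\big(1+\widehat{\Delta U_k}\big),\qquad\widehat{\Delta_{\rm REO}}\pm\eta\sqrt{1+\widehat{\Delta_{\rm REO}}^{\,2}}$$
therefore contain the true values simultaneously with probability at least $1-\delta$.

**Between Strategies.** Suppose both arms of an A/B test satisfy the hypotheses of Theorem C.2. By a union bound, the difference of their penalties is estimated within $2\eta\sqrt K$ with probability at least $1-2\delta$. The arms may share one random traffic, and no assumption on their correlation is needed.

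### D.2 Instance-Dependent Traffic Sizes

On the way to the main theorem, Theorems E.3 and E.4 of [6] use a random traffic of size of order
$$\epsilon^{-2}L\,\max_k w_k^2\,\frac{1-p_k}{p_k}, \tag{6}$$
and a default traffic with $q_k$ in place of $p_k$. Here $L=\log(K/\delta)$ for the relative utilities and $L=\log(1/\delta)$ for the penalty.

Under the hypothesis $p_k,q_k\ge c$, Theorem C.2 recovers these bounds too, with constants depending on $c$. Let $\epsilon\le1$, $\delta\le1/2$ and $W=\max_kw_k\ge1$. The choice $\eta=\epsilon/W$ makes both errors at most $\epsilon$, because $\lVert w\rVert\le W$. Since $K\le1/c$, the size required by (2) is $O_c(\epsilon^{-2}LW^2)$. Since $1-p_k\ge c$, expression (6) is at least $c\,\epsilon^{-2}LW^2$, and the same holds for $q$.

Without a lower bound on the proportions, no absolute multiple of (6) suffices. Take $K=2$, $p=(\frac12,a^2)$ and $q=(\frac12,a^3)$. Then $w_1\le2$ and $w_2\le2a$, so (6) stays bounded as $a\to0$. With probability tending to one, $\hat P_2=0$ and the estimators are undefined.

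### D.3 Necessary Volume of the Random Traffic

The standard two-point method shows how little the proof loses. For $\delta\le1/8$, the following bound matches (2) up to a factor $O(\log K)$.

**Theorem D.1.** *Let $0<c\le1/(3K)$, $0<\eta\le1/13$ and $0<\delta<1/4$. Consider an estimator that sees the values of $(Y,S)$ in two independent traffics. Suppose that, for every system with all $p_k,q_k\ge c$, it estimates $\Delta U_1$ within $\eta K$ with probability at least $1-\delta$. Then*
$$|\mathcal D_{rand}|\ge\frac{1}{338\,c\,\eta^2}\log\frac1{4\delta}.$$
*The same bound holds for estimating $\Delta_{\rm REO}$ within $\eta\sqrt K$.*

*Proof.* Define two systems, indexed by $\tau\in\{0,13\eta\}$, by
$$p=((1+\tau)c,\,c,\dots,c),\qquad q=(2(K-1)c,\,c,\dots,c).$$
The entries of $p$ sum to at most $1/2$, and those of $q$ to less than $1$. Put the remaining mass of each on the cell $(Y,S)=(0,s_1)$. Each of these $K+1$ cells has unconditional probability at least $c$, so both systems can be realized with $\mathbb P(R=1)=c$.

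Direct computation gives
$$w_1=\frac{2K}{3+\tau}\ge1,\qquad\Delta_{\rm REO}=\frac{w_1-1}{\sqrt{K-1}}.$$
The two values of $\Delta U_1$ differ by at least $13\eta K/6>2\eta K$, and the two penalties differ by more than $2\eta\sqrt K$. Either estimator therefore distinguishes the systems, with error probability at most $\delta$ under each.

The default traffic has the same law in both systems. For one row of random traffic, the Kullback–Leibler divergence of the system $\tau=13\eta$ from the system $\tau=0$ is at most the $\chi^2$ divergence,
$$\frac{(13\eta c)^2}{c}+\frac{(13\eta c)^2}{1-Kc}\le338\,c\eta^2.$$
The Bretagnolle–Huber inequality ([2]; see [10, Theorem 14.2]) states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all probability measures $P,Q$ and every event $A$. Since the divergence is additive over independent rows,
$$2\delta\ge\tfrac12\exp\big(-338\,c\eta^2\,|\mathcal D_{rand}|\big).$$
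Rearranging proves the theorem. ∎
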